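# Distribution-free Berry–Esseen bounds and the generalized bootstrap for minimizers of Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators of fixed dimension that minimize a sum or a U-statistic of convex Lipschitz functions whose score has nonsingular covariance. Such an estimator is distributed like the minimizer of the population criterion plus a Gaussian linear term. The error is $O(n^{-1/2}\log n)$ for twice differentiable test functions scaled to a ball, of any radius, about the true parameter. No differentiability, curvature or uniqueness is assumed. A nonlinear Bahadur representation holds with truncated relative remainder $O(n^{-1/4}(\log n)^{1/2})$. Both exponents are optimal.

These bounds apply conditionally on any data set with nonsingular empirical score covariance. They show that product and additive bootstrap weights with matched variances, multinomial or i.i.d. with an exponential moment, agree to order $n^{-1/2}$ up to logarithms. If the population criterion is twice continuously differentiable with positive definite Hessian, the agreement holds almost surely, uniformly over convex sets.

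*MSC:* primary 62G09; secondary 60F05; 62E17; 62G20

*Keywords:* Bootstrap; Berry–Esseen bound; Bahadur representation; $M_m$ estimators; U-statistics; Convexity

## 1. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d., and let $f(a,z_1,\dots,z_m)$ be symmetric in the $z$'s and convex in $a\in\mathbb R^d$. The letter $s$ runs over the $N=\binom nm$ subsets of $\{1,\dots,n\}$ of size $m$, and $Z_s=(Z_i)_{i\in s}$. Given non-negative random weights $w_s$, independent of the data, put

$$Q(a)=Ef(a,Z_s),\qquad Q_n(a)=N^{-1}\sum_s f(a,Z_s),\qquad Q_{nB}(a)=N^{-1}\sum_s w_sf(a,Z_s). \tag{1.1}$$

Their minimizers are the parameter $a_*$, the $M_m$ estimator $a_n$ and its generalized bootstrap version $a_{nB}$. Quantiles, the Hodges–Lehmann estimator and the $L_1$ median arise from kernels that are Lipschitz in $a$. For bounded data, so do the Oja median and least absolute deviation regression.

Let $g(Z_s)$ be a subgradient of $f(\cdot,Z_s)$ at $a_*$ with mean zero. Put $S_n=N^{-1}\sum_sg(Z_s)$, and let $\Sigma$ be the covariance matrix of $E[g(Z_1,\dots,Z_m)|Z_1]$. The first-order theory is as follows.

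**Theorem 1.1** (Haberman, 1989; Niemiro, 1992; Bose, 1998). *Suppose that $a_*$ is unique, that the subgradients near $a_*$ are square integrable, and that $Q$ has a positive definite Hessian $H$ at $a_*$. Then*

$$a_n-a_*=-H^{-1}S_n+o_P(n^{-1/2}). \tag{1.2}$$

Bose and Chatterjee (2003) proved a bootstrap analogue of (1.2) and deduced consistency for a large class of weights. The class contains product weights $\prod_{i\in s}w_i$ and the cheaper additive weights $m^{-1}\sum_{i\in s}w_i$, which gave very similar answers in their simulations. They asked for higher order results by which such schemes could be compared, and noted that the mean and the median behave differently.

There is a specific obstacle. Given the data, the population criterion of the bootstrap is $Q_n$, which for the median and its relatives is piecewise linear. A bound that needs a smooth population criterion cannot be applied to it.

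We remove the obstacle by proving bounds that hold for all populations. Let $a(x)$ minimize the tilted criterion $Q(a)-x\cdot a$. For Lipschitz kernels with nonsingular $\Sigma$, Section 2 gives the following.

* On twice differentiable test functions, the law of $a_n$ is within $O(n^{-1/2}\log n)$ of that of $a(n^{-1/2}G)$, where $G\sim N(0,m^2\Sigma)$. The estimator may converge at any rate and need not have a limit law.
* The representation $a_n\approx a(-S_n)$ has relative error $O(n^{-1/4}(\log n)^{1/2})$. Thus the exponent found by Bahadur (1966) and Kiefer (1967) for the median is the worst possible in the whole class.
* For test functions of Hölder smoothness $\alpha\le2$, the worst-case error in law is $n^{-\alpha/4}$ up to logarithms. This rate is attained already when $d=2$.
* Product and additive weights with matched variances give the same bootstrap distribution to order $n^{-1/2}$, up to logarithms. For smooth test functions this holds even where the bootstrap is inconsistent. In regular problems it holds uniformly over convex sets.

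For $d=1$, monotonicity of the score reduces such questions to the classical Berry–Esseen theorem. For $d\ge2$, the bounds of comparable order known to us assume regularity. Shao and Zhang (2022) use smoothness and curvature conditions, and Portnoy (2012) treats regression quantiles with smooth conditional densities. The Bahadur rates of Niemiro (1992) and Bose (1998) assume an expansion of $\nabla Q$.

The map $a(x)$ is the M-quantile function of Koltchinskii (1997). Minimizers of Gaussian tilts appear as limits, without rates, in Knight (1998) and Bose and Chatterjee (2001). Ferger (2025) classifies the limits for $d=1$, and Brunel (2025) treats constraints. Resampling by tilting goes back to Parzen et al. (1994). First-order results on weighted U-process criteria are also given by Jin et al. (2001) and Han (2022).

Our proof uses Lindeberg's replacement method, with a recursion in the manner of Bolthausen (1982). It also uses the Jacobian formula for a randomly tilted minimizer, familiar from Chaudhuri et al. (2011), and the divergence structure of Hessian minors (see Trudinger and Wang, 1997). The new ingredient is Lemma A.2. It expands the law of a tilted minimizer when a convex term is added to the criterion, with a second-order remainder bound that requires no lower bound on curvature.

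## 2. Finite sample approximation and representation

To cover sampling and resampling together, we let the kernel depend on $s$. Let $Y_1,\dots,Y_n$ be independent, with $n\ge\max(m,3)$. Put $Q_n(a)=N^{-1}\sum_sf_s(a,Y_s)$ and $Q=EQ_n$. We use the following conditions.

(B1) Each $f_s(a,y)$ is measurable, convex in $a$ and has finite expectation, and $Q$ attains its minimum at $a_*$.

(B2) For some $\rho>0$, every $f_s(\cdot,y)$ is $L$-Lipschitz on $\{|a-a_*|\le3\rho\}$.

The subdifferential of $Ef_s$ consists of the expectations of measurable subgradients of $f_s$ (Rockafellar and Wets, 1982). We can therefore fix subgradients $g_s(Y_s)$ at $a_*$ with $\sum_sEg_s=0$. Put

$$S_n=N^{-1}\sum_sg_s,\qquad \Gamma=n\sum_i\operatorname{Cov}\big(E[S_n|Y_i]\big).$$

In the setting of Section 1, $\Gamma=m^2\Sigma$.

(B3) The least eigenvalue $\lambda_1$ of $\Gamma$ is positive.

Define

$$\kappa=2mL\lambda_1^{-1/2},\qquad \delta_n=\kappa^5n^{-1/2}\log n. \tag{2.1}$$

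Let $a_n$ and $a(x)$ be any measurable choices of minimizers of $Q_n(a)$ and $Q(a)-x\cdot a$. They are set to $\infty$ when no minimizer exists.

For $0<\alpha\le2$, let $\mathcal F_\alpha$ be the class of functions $F$ that vanish for $|t|\ge1/2$ and at $\infty$, and satisfy

$$|F(t)-F(t')|\le|t-t'|^\alpha\quad(\alpha\le1),\qquad |\nabla F(t)-\nabla F(t')|\le|t-t'|^{\alpha-1}\quad(\alpha>1).$$

Unless stated otherwise, $C$ denotes a constant depending only on $d$ and $m$.

**Theorem 2.1.** *Suppose* (B1)–(B3) *hold, and let $G\sim N(0,\Gamma)$. For $0<\alpha\le2$ and $F\in\mathcal F_\alpha$,*

$$\left|EF\Big(\frac{a_n-a_*}{\rho}\Big)-EF\Big(\frac{a(n^{-1/2}G)-a_*}{\rho}\Big)\right|\le C\delta_n^{\alpha/2}. \tag{2.2}$$

**Theorem 2.2.** *Suppose* (B1)–(B3) *hold. Then*

$$E\left[\min\Big\{\frac{|a_n-a(-S_n)|}{\rho},1\Big\}\,1_{\{|a(-S_n)-a_*|\le\rho/2\}}\right]\le C\delta_n^{1/2}. \tag{2.3}$$

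All proofs are in the appendix.

**Remark 2.1.** The bounds do not involve $\rho$. One takes $\rho$ to be a large multiple of the scale on which the estimator fluctuates, whatever that scale is. In the setting of Theorem 1.1 the scale is $n^{-1/2}$, and $a(x)=a_*+H^{-1}x+o(|x|)$.

The exponent in (2.3) is optimal. Indeed, for the median of a uniform sample, $n^{3/4}(a_n-a(-S_n))$ has a non-degenerate limit (Kiefer, 1967). The exponent in (2.2) is also optimal, for every $\alpha$.

**Theorem 2.3.** *Let $d=2$, $m=1$ and $0<\alpha\le2$. There is $c>0$ with the following property. For every large $n$ there are $F\in\mathcal F_\alpha$ and an i.i.d. problem satisfying* (B1)–(B3), *with $L=8$ and $\Gamma=I$, for which the left side of* (2.2) *is at least $cn^{-\alpha/4}$.*

We now return to (1.1), and write $P_B$ and $E_B$ for probability and expectation given the data. We consider four schemes, each with a spread $v>0$.

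(a) $w_s=\prod_{i\in s}w_i$, with $w_i\ge0$ i.i.d. of mean 1 and variance $v^2$.

(b) $w_s=m^{-1}\sum_{i\in s}w_i$, with $w_i\ge0$ i.i.d. of mean 1 and variance $m^2v^2$.

(c) $w_s=\prod_{i\in s}w_i$, with $(w_i)\sim\mathrm{Multinomial}(k;1/n,\dots,1/n)$ and $v^2=n/k$.

(d) $w_s=m^{-1}\sum_{i\in s}w_i$, with the same multinomial $(w_i)$ and $v^2=n/(m^2k)$.

Here $k\ge\max(m,3)$. Multiplying all the weights by a common factor does not change $a_{nB}$. Hence (a) includes the Bayesian bootstrap, and for $m=1$ scheme (c) includes Efron's bootstrap and the $k$ out of $n$ bootstrap.

Choose subgradients $\hat g_s$ of $f(\cdot,Z_s)$ at $a_n$ with $\sum_s\hat g_s=0$. With $N_1=\binom{n-1}{m-1}$, put

$$\hat g_i=N_1^{-1}\sum_{s\ni i}\hat g_s,\qquad \hat\Gamma=m^2n^{-1}\sum_i\hat g_i\hat g_i^{\mathrm T}.$$

Let $a_{nG}$ minimize $Q_n(a)-vn^{-1/2}\hat G\cdot a$, where $\hat G\sim N(0,\hat\Gamma)$ given the data. Its conditional law depends on the scheme only through $v$.

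**Theorem 2.4.** *Fix any data set for which $a_n$ is finite and $\hat\Gamma$ has least eigenvalue $\hat\lambda_1>0$. Suppose every $f(\cdot,Z_s)$ is $L$-Lipschitz on $\{|a-a_n|\le3\rho\}$, and put $\hat\kappa=2mL\hat\lambda_1^{-1/2}$. Then for $F\in\mathcal F_\alpha$,*

$$\left|E_BF\Big(\frac{a_{nB}-a_n}{\rho}\Big)-E_BF\Big(\frac{a_{nG}-a_n}{\rho}\Big)\right|\le C(\hat\kappa^5r_n)^{\alpha/2}, \tag{2.4}$$

*where*

* *$r_n=n^{-1/2}\log n$ in* (a) *and* (b) *if $w_1$ is bounded;*
* *$r_n=n^{-1/2}(\log n)^{5m+1}$ in* (a) *and* (b) *if $w_1$ has an exponential moment;*
* *$r_n=k^{-1/2}\log k$ in* (c) *and* (d).

*In* (a) *and* (b), *$C$ also depends on the law of $w_1$.*

In regular problems, smooth test functions can be replaced by indicators.

**Theorem 2.5.** *Suppose that $Q$ is finite, that it is twice continuously differentiable near $a_*$, and that $H$ and $\Sigma$ are positive definite. Suppose $f(\cdot,z)$ is $L(z)$-Lipschitz on a fixed neighborhood of $a_*$, with $E\exp(L(Z_s)^{\nu})<\infty$ for some $\nu>0$. In* (a) *and* (b), *let $w_1$ have a fixed law with an exponential moment. In* (c) *and* (d), *let $k/n$ stay between two positive constants. Then there is $c<\infty$ such that, almost surely,*

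$$\sup_{D}|P_B[a_{nB}\in D]-P_B[a_{nG}\in D]|=O(n^{-1/2}\log^cn), \tag{2.5}$$

*where $D$ runs over the convex Borel subsets of $\mathbb R^d$.*

**Remark 2.2.** By the triangle inequality, (2.4) and (2.5) compare any two schemes with the same $v$. If one of them approximates the sampling distribution with an error of larger order than these bounds, then all have the same error to leading order. This happens for the median, where the error is about $n^{-1/4}$ (Singh, 1981). Agreement to order $o(n^{-1/2})$ fails already for the mean, since the third moment of the weights enters the Edgeworth expansion (Barbe and Bertail, 1995).

**Remark 2.3.** For bounded weights in (a) or (b), Theorem 2.2 applies with $Y_i=(Z_i,w_i)$ and $\Gamma=(1+v^2)m^2\Sigma$. It represents $a_{nB}$ by $a(-N^{-1}\sum_sw_sg(Z_s))$. For Lipschitz kernels and these weights, this extends the representation of Bose and Chatterjee (2003) to problems without a Hessian, and adds a rate.

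**Remark 2.4.** We do not know whether the logarithms are needed. We also do not identify the term of order $n^{-1/2}$, at which the schemes can differ.

## Appendix A. Proofs of theorems

Replace $f_s(a)$ by $[f_s(a_*+\rho t)-f_s(a_*)]/(\rho\lambda_1^{1/2})$. Then $a_*=0$ and $\rho=\lambda_1=1$. Since $\operatorname{tr}\Gamma\le m^2L^2$, we have $\kappa\ge2$ and $I\preceq\Gamma\preceq\kappa^2I$. Let $\mathbb B$ be the closed unit ball, and put

$$\varepsilon=\kappa n^{-1/2},\qquad\beta=n\varepsilon^3=\kappa^3n^{-1/2}.$$

Write $n^{1/2}N^{-1}f_s(t)=\gamma_s\cdot t+X_s(t)$, where $\gamma_s=n^{1/2}N^{-1}g_s$. Then $|\gamma_s|\le\varepsilon/(2N_1)$. The function $X_s$ is convex and non-negative, vanishes at $0$, and is $(\varepsilon/N_1)$-Lipschitz on $3\mathbb B$. Put $q=\sum_sEX_s=n^{1/2}Q$.

We minimize over $\mathbb B$, which is justified by the following observation.

(L) If a finite convex function has no global minimizer, or has one outside $\mathbb B$, then its minimum over $\mathbb B$ is attained on $\partial\mathbb B$.

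Indeed, an interior minimizer over $\mathbb B$ is a global one, and the set of global minimizers is convex.

We also smooth the problem. Fix $0<\eta<1/(n\varepsilon)$, and convolve each $X_s$ with a smooth probability density supported in $\eta\mathbb B$. We keep the names $X_s$ and $q$. Convexity and non-negativity are preserved, as is the Lipschitz bound on $2\mathbb B$. Moreover $X_s\le2\varepsilon/N_1$ on $\mathbb B$, and $q(0)\le1$. No constant below depends on $\eta$.

Let $b(t)=1-(1-|t|^2)^{1/2}$. Let $\mathcal U$ be the class of functions $u=\eta b+U$ on $\mathbb B$, with $U$ smooth and convex near $\mathbb B$. For $u\in\mathcal U$, put

$$\psi_u(x)=\max_{t\in\mathbb B}\{x\cdot t-u(t)\},\qquad\tau_u=\nabla\psi_u,\qquad u^y(t)=u(t)-y\cdot t.$$

The map $\nabla u$ is a diffeomorphism of the open ball onto $\mathbb R^d$, with inverse $\tau_u$. The point $\tau_u(x)$ minimizes $u^x$, and $\nabla^2\psi_u=(\nabla^2u)^{-1}\circ\tau_u\preceq\eta^{-1}I$.

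Let $\phi_\sigma$ be the $N(0,\sigma^2\Gamma)$ density. As $\Gamma\succeq I$,

$$|\nabla^j\phi_\sigma(x+y)|\le C\sigma^{-j}\phi_{2\sigma}(x)\qquad(|y|\le2\sigma,\ 0\le j\le3). \tag{A.1}$$

With $\Delta$ the Laplacian, define

$$M_\sigma(u)=\int\Delta\psi_u\,\phi_\sigma=-\int\tau_u\cdot\nabla\phi_\sigma,\qquad\mu_{u,\sigma}(W)=\int W(\tau_u)(1+\sigma\Delta\psi_u)\,\phi_\sigma .$$

Since $|\tau_u|\le1$, we have $M_\sigma(u)\le C/\sigma$ and $\mu_{u,\sigma}(1)\le C$.

**Lemma A.1.** *Fix $z\in\mathbb R^d$. The following are non-negative, non-decreasing functions of the positive definite matrix $J$:*

$$\det J,\quad\det J\cdot\operatorname{tr}J^{-1},\quad\det J\cdot z^{\mathrm T}J^{-1}z,\quad\det J\cdot\big(z^{\mathrm T}J^{-1}z\operatorname{tr}J^{-1}-|J^{-1}z|^2\big).$$

*Consequently, if $U$ is smooth and convex with $|\nabla U|\le2\sigma$ on $\mathbb B$, and $W\ge0$, then*

$$\mu_{u,\sigma}(W)\le C\mu_{u+U,2\sigma}(W). \tag{A.2}$$

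**Proof.** Rotate so that $z$ lies along the first axis. Each expression is then $\det J$ times a non-negative combination of principal minors of $J^{-1}$, of order 0, 1 or 2. By Jacobi's identity it is a non-negative combination of principal minors of $J$, and these are non-decreasing.

For (A.2), substitute $x=\nabla u(t)$ to get

$$\mu_{u,\sigma}(W)=\int_{\mathbb B}W\,\phi_\sigma(\nabla u)\det J\,(1+\sigma\operatorname{tr}J^{-1})\,dt,\qquad J=\nabla^2u.$$

Now use the monotonicity and (A.1). □

We work with four functionals:

$$I_0(u)=\int F_0(\tau_u)\phi_\sigma,\quad I_1(u)=\int F(\tau_u)\phi_\sigma,\quad I_2(u)=\sigma^{-1}\int\psi_u\phi_\sigma,\quad I_3(u)=\sigma M_\sigma(u)=\sigma\int\psi_u\Delta\phi_\sigma.$$

Here $F_0$ is Borel with $|F_0|\le1$, and $F$ is smooth with $|F|,|\nabla F|,\|\nabla^2F\|\le1$. The symbol $\nabla^rI_j(u)$ denotes derivatives of $y\mapsto I_j(u^y)$ at $0$. We put $I_j'''(u)=\sup_{|y|\le2\sigma}|\nabla^3I_j(u^y)|$. By (A.1),

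$$|\nabla^2I_j(u)|\le C\sigma^{-2}\quad(0\le j\le3),\qquad I_j'''(u)\le C\sigma^{-2}M_{2\sigma}(u)\quad(1\le j\le3). \tag{A.3}$$

For the first bound, move derivatives onto $\phi_\sigma$ until only a bounded function of $\tau_u$ remains. For the second, leave one factor $\nabla^2\psi_u$ and use $\|\nabla^2\psi_u\|\le\Delta\psi_u$.

**Lemma A.2.** *Let $u\in\mathcal U$ and $|y|\le\varepsilon\le\sigma$. Let $X$ be smooth and convex, with $0\le X\le2\varepsilon$ and $|\nabla X|\le\varepsilon$ on $\mathbb B$. Then*

$$|I_j(u^y+X)-I_j(u^y)-\Lambda X|\le C\varepsilon\sigma^{-2}\mu_{u,8\sigma}(X^\sharp), \tag{A.4}$$

*where $X^\sharp=X$ for $j\ge1$ and $X^\sharp=|\nabla X|$ for $j=0$. The linear functional $\Lambda$ integrates $X$ and its first two derivatives against finite measures that do not depend on $X$ or $y$.*

**Proof.** *The case $j\ge1$.* For $\theta\ge0$, write $\psi=\psi_{u+\theta X}$ and $\tau=\tau_\theta=\nabla\psi$, and let a dot denote $\partial/\partial\theta$. With $z=\nabla X(\tau)$,

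$$\dot\psi=-X(\tau),\qquad\dot\tau=-\nabla^2\psi\,z,\qquad\ddot\psi=z^{\mathrm T}\nabla^2\psi\,z\ge0. \tag{A.5}$$

In particular $0\le X(\tau_\theta)\le X(\tau_0)$. By the Cauchy–Schwarz inequality, $\Xi=\ddot\psi\,\nabla^2\psi-\dot\tau\dot\tau^{\mathrm T}$ is positive semidefinite. Direct differentiation gives

$$\operatorname{tr}\Xi=\partial_\theta(\dot\psi\,\Delta\psi)-\tfrac12\Delta(\dot\psi^2). \tag{A.6}$$

The integrations by parts below are first made with a cutoff in $x$. Once integrated in $\theta$, the identities contain only bounded functions against Gaussian kernels, so the cutoff can be removed.

Put $\mathcal E(\theta,\sigma)=\int(\ddot\psi+\sigma\operatorname{tr}\Xi)\phi_\sigma$ and $\Theta=2\sigma/\varepsilon$. Substitute $x=\nabla(u+\theta X)(t)$. At a fixed $t$, the vector $z=\nabla X(t)$ does not depend on $\theta$, while the Hessian of $u+\theta X$ increases with $\theta$. Lemma A.1 and (A.1) therefore give

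$$\mathcal E(\theta,\sigma)\le C\mathcal E(\theta',2\sigma)\qquad(0\le\theta\le\theta'\le\Theta). \tag{A.7}$$

By (A.5), $\int_0^\Theta\ddot\psi\,d\theta\le X(\tau_0)$. By (A.6), and since $\dot\psi\,\Delta\psi\le0$,

$$\int_0^\Theta\!\!\int\operatorname{tr}\Xi\;\phi_{2\sigma}\,dx\,d\theta\le\int X(\tau_0)\,\Delta\psi_u\,\phi_{2\sigma}+\frac\Theta2\int X(\tau_0)^2|\Delta\phi_{2\sigma}|.$$

As $\Theta X\le4\sigma$, these two bounds give $\int_0^\Theta\mathcal E(\theta',2\sigma)\,d\theta'\le C\mu_{u,4\sigma}(X)$. Now average (A.7) over $\theta'\in[1,\Theta]$, an interval of length at least $\sigma/\varepsilon$. This yields

$$\mathcal E(\theta,\sigma)\le C\varepsilon\sigma^{-1}\mu_{u,4\sigma}(X)\qquad(0\le\theta\le1). \tag{A.8}$$

Let $\phi=\phi_\sigma(\cdot-y)$, so that $I_1(u^y+\theta X)=\int F(\tau)\phi$. Using $\dot\tau=\nabla\dot\psi$ and $\ddot\tau=\nabla\ddot\psi$, and integrating by parts,

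$$\partial_\theta I_1=\int X(\tau)\big[\nabla F(\tau)\cdot\nabla\phi+\phi\operatorname{tr}(\nabla^2F(\tau)\nabla^2\psi)\big],$$

$$\partial_\theta^2I_1=-\int\ddot\psi\,\nabla F(\tau)\cdot\nabla\phi-\int\phi\operatorname{tr}(\nabla^2F(\tau)\,\Xi).$$

For $I_2$ and $I_3$, the two derivatives are the integrals of $-X(\tau)$ and $\ddot\psi$ against $\sigma^{-1}\phi$ and $\sigma\Delta\phi$, respectively.

In all three cases $|\partial_\theta^2I_j|\le C\sigma^{-1}\mathcal E(\theta,2\sigma)$. By (A.8), this is bounded by the right side of (A.4) for $\theta\le1$. Let $\Lambda X$ be the first derivative at $\theta=0$, $y=0$. By (A.1), the first derivative at $\theta=0$ and general $y$ differs from $\Lambda X$ by at most $C\varepsilon\sigma^{-2}\mu_{u,2\sigma}(X)$. Taylor's formula in $\theta$ gives (A.4).

*The case $j=0$.* The polynomial $P(\theta)=\det(\nabla^2u+\theta\nabla^2X)=\sum_rP_r\theta^r$ has non-negative coefficients, and

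$$I_0(u^y+\theta X)=\int_{\mathbb B}F_0\,\phi_\sigma(\nabla u+\theta\nabla X-y)\,P(\theta)\,dt.$$

Put $\Lambda X=\int F_0[\nabla\phi_\sigma(\nabla u)\cdot\nabla X\,P_0+\phi_\sigma(\nabla u)P_1]\,dt$, and now let $\Theta=\sigma/\varepsilon$. By (A.1), the left side of (A.4) is at most

$$C\int\phi_{2\sigma}(\nabla u)\Big[\varepsilon\sigma^{-2}|\nabla X|P_0+\Theta^{-1}P_1+\sum_{r\ge2}P_r\Big]dt.$$

The last two terms in the bracket add up to at most $\Theta^{-2}(P(\Theta)-P_0)$. Both $\phi_{4\sigma}(\nabla u+\Theta\nabla X)P(\Theta)$ and $\phi_{4\sigma}(\nabla u)P_0$ have integral one. Hence

$$\begin{aligned}\int\phi_{2\sigma}(\nabla u)(P(\Theta)-P_0)&\le C\int\phi_{4\sigma}(\nabla u+\Theta\nabla X)(P(\Theta)-P_0)\\&=C\int[\phi_{4\sigma}(\nabla u)-\phi_{4\sigma}(\nabla u+\Theta\nabla X)]P_0\\&\le C\Theta\sigma^{-1}\mu_{u,8\sigma}(|\nabla X|).\end{aligned}$$

Since $\Theta^{-1}\sigma^{-1}=\varepsilon\sigma^{-2}$, (A.4) follows. □

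Next we interpolate between the sample and the Gaussian model. Fix $\sigma_0\in[\varepsilon,1]$. For $0\le p\le1$, let $A$ contain each index independently with probability $1-p$, independently of the $Y_i$. Put

$$\sigma^2=\sigma_0^2+p,\qquad u_A(t)=\eta b(t)+\sum_sE[\gamma_s\cdot t+X_s(t)\mid Y_i,\ i\in A].$$

At $p=0$ this is the smoothed sample criterion, which we call $\hat u$. At $p=1$ it is $\bar u=\eta b+q$.

**Lemma A.3.** *Let $(k_0,k_1,k_2,k_3)=(0,0,1,-1)$. Let $b_0=\sup_{2\mathbb B}q$, and $b_j=|y|$ for $j\ge1$. For every $y\in\mathbb R^d$,*

$$\sigma^{-k_j}\Big|\frac d{dp}E\,\sigma^{k_j}I_j(u_A^y)\Big|\le C\sigma^{-2}(\beta+\varepsilon b_j)+C\beta\,EI_j'''(u_A^y). \tag{A.9}$$

**Proof.** We drop $j$ and absorb the tilt $y$ into $u_A$. The functional $\sigma^kI$ is the integral against $\phi_\sigma$ of a function that does not depend on $\sigma$. The heat equation and differentiation of the law of $A$ therefore give

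$$\sigma^{-k}\frac d{dp}E\,\sigma^kI(u_A)=\tfrac12E\operatorname{tr}(\Gamma\nabla^2I(u_A))-\sum_iE[I(u_{A\cup i})-I(u_{A\setminus i})]. \tag{A.10}$$

Let $E_i$ denote expectation given the pairs $(1_{l\in A},Y_l)$, $l\ne i$. Collecting the terms with $s\ni i$, we can write

$$u_{A\cup i}=u_i^{e_i}+X_i,\qquad u_{A\setminus i}=u_i+E_iX_i.$$

Here $u_i$ is determined by the conditioning variables, $E_ie_i=0$ and $|e_i|\le\varepsilon$. The function $X_i=\sum_{s\ni i}E[X_s|Y_l,\ l\in A\cup i]$ satisfies the conditions of Lemma A.2. Also $u_A=u_i^{e'}+X'$, where $(e',X')$ is $(e_i,X_i)$ or $(0,E_iX_i)$.

Let $e$ be a conditionally independent copy of $e_i$. Apply (A.4) at $u_i$ to the four pairs $(e_i,X_i)$, $(0,E_iX_i)$, $(e,X')$ and $(0,X')$. The terms in $\Lambda$ cancel in expectation, leaving

$$\big|E[I(u_{A\cup i})-I(u_{A\setminus i})]-E[I(u_A^{e-e'})-I(u_A^{-e'})]\big|\le C\varepsilon\sigma^{-2}E\mu_{u_i,8\sigma}(E_iX_i^\sharp).$$

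By (A.2), we may replace $\mu_{u_i,8\sigma}$ by $\mu_{u_A,16\sigma}$. By Taylor's formula, the second expectation on the left equals

$$\tfrac12E\operatorname{tr}(\Gamma_i\nabla^2I(u_A))+O(\varepsilon^3EI'''(u_A)),\qquad \Gamma_i=E_ie_ie_i^{\mathrm T}.$$

Put $W=\sum_iE_iX_i^\sharp$. By (A.3), the absolute value of (A.10) is at most

$$C\sigma^{-2}\Big\{E\Big\|\Gamma-\sum_i\Gamma_i\Big\|+\varepsilon E\mu_{u_A,16\sigma}(W)\Big\}+C\beta EI'''(u_A). \tag{A.11}$$

We first bound the covariance term. We have $\Gamma=\sum_i\operatorname{Cov}\pi_i$, where $\pi_i=\sum_{s\ni i}E[\gamma_s|Y_i]$. The matrix $\Gamma_i$ is the conditional covariance of $\pi_i'=\sum_{s\ni i}E[\gamma_s|Y_l,\ l\in A\cup i]$. Given $Y_i$, the mean of $\pi_i'$ is $\pi_i$, and changing one other pair changes $\pi_i'$ by at most $C\varepsilon/n$. The Efron–Stein inequality gives $E|\pi_i'-\pi_i|^2\le C\varepsilon^2/n$. Hence

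$$E\Big\|\Gamma-\sum_i\Gamma_i\Big\|\le Cn^{1/2}\varepsilon^2\le C\beta.$$

To bound the term in $W$, define, with $u_A$ untilted,

$$R=\sup_{2\mathbb B}\Big|\sum_iE_iX_i-mq\Big|+\sup_{\mathbb B}|u_A-\bar u|.$$

Both processes are centered. Changing one pair changes each of them by a function whose supremum and Lipschitz constant are at most $C\varepsilon$. The bounded differences inequality and Dudley's entropy bound give $ER\le Cn^{1/2}\varepsilon=C\kappa$.

Let $j\ge1$. If $t$ minimizes $u_A^{x+y}$, comparison with the value at $0$ gives $q(t)\le1+2R+|x+y|$. Thus $W(t)\le C(1+R+|x|+|y|)$. Since $|x|\phi_{16\sigma}(x)\le C\kappa\phi_{32\sigma}(x)$ and $\mu(1)\le C$, we get $E\mu(W)\le C(\kappa+|y|)$.

Let $j=0$. For a non-negative convex $X$ and a unit vector $\xi$,

$$|\xi\cdot\nabla X(t)|\le X(t+\xi)+X(t-\xi).$$

Hence $W\le C(R+b_0)$ on $\mathbb B$, and $E\mu(W)\le C(\kappa+b_0)$.

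As $\varepsilon\kappa\le\beta$, (A.11) gives (A.9) in both cases. □

**Lemma A.4.** *There is $C_0=C_0(d,m)\ge1$ such that, if $\sigma_0=C_0\beta\le1$ and $\sigma_1^2=1+\sigma_0^2$, then*

$$EM_{\sigma_0}(\hat u)+EM_{2\sigma_0}(\hat u)\le C, \tag{A.12}$$

$$\Big|E\int F(\tau_{\hat u})\phi_{\sigma_0}-\int F(\tau_{\bar u})\phi_{\sigma_1}\Big|\le C\beta\log n, \tag{A.13}$$

$$\Big|E\int\psi_{\hat u}\phi_{\sigma_0}-\int\psi_{\bar u}\phi_{\sigma_1}\Big|\le C\beta. \tag{A.14}$$

**Proof.** Let $M^*=\sup_{p,y}EM_\sigma(u_A^y)/(1+|y|/\kappa)$. This is at most $C/\sigma_0$, so it is finite. Since $\phi_{2\sigma}=\phi_\sigma*\phi_{\sqrt3\sigma}$,

$$EM_{2\sigma}(u_A^y)\le CM^*(1+|y|/\kappa).$$

At $p=1$ we have $M_\sigma\le C$. Integrating (A.9) with $j=3$, and using (A.3), gives

$$M^*\le C+C\beta(1+M^*)\int_0^1\sigma^{-3}dp\le C+2C\beta\sigma_0^{-1}(1+M^*).$$

For large $C_0$ this gives $M^*\le C$, which proves (A.12).

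For $j=1,2$ and $y=0$, the right side of (A.9) is now at most $C\beta\sigma^{-2}$. Integration over $p$ gives (A.13) and (A.14), because $\int_0^1\sigma^{-2}dp\le C\log n$ and $\int_0^1\sigma^{-1}dp\le2$. □

**Proof of Theorem 2.1.** We may assume that $C_0\beta\le1$ and $\delta_n\le1/4$, since otherwise (2.2) is trivial.

Let $\eta\to0$. The criteria converge uniformly on $\mathbb B$. Hence their conjugates converge uniformly, and the gradients of the conjugates converge almost everywhere. So (A.12) and (A.13) hold for the unsmoothed criteria $\hat u=n^{1/2}Q_n$ and $\bar u=n^{1/2}Q$ on $\mathbb B$, with $M_\sigma(u)=-\int\tau_u\cdot\nabla\phi_\sigma$.

We next remove the tilt of size $\sigma_0$. Let $t_0$ be any minimizer of $\hat u$ over $\mathbb B$. Then $V(x)=\psi_{\hat u}(x)-\psi_{\hat u}(0)-t_0\cdot x$ is convex and non-negative. By convexity and Gaussian integration by parts,

$$\int V\phi_{2\sigma_0}\le\int x\cdot\tau_{\hat u}(x)\,\phi_{2\sigma_0}(x)\,dx\le4\kappa^2\sigma_0^2M_{2\sigma_0}(\hat u).$$

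For unit vectors $\xi$, we have $\sigma_0|\xi\cdot\nabla V(x)|\le V(x+\sigma_0\xi)+V(x-\sigma_0\xi)$. With (A.1), this gives

$$\int|\tau_{\hat u}-t_0|\,\phi_{\sigma_0}\le C\kappa^2\sigma_0M_{2\sigma_0}(\hat u). \tag{A.15}$$

By (A.12), the right side has expectation at most $C\kappa^2\beta$.

Suppose first that $F$ is as in $I_1$ and vanishes for $|t|\ge1$. By (L), $F(a_n)=F(t_0)$ for some such $t_0$, and $F(a(n^{-1/2}x))=F(\tau_{\bar u}(x))$ for almost every $x$. Also $\int|\phi_{\sigma_1}-\phi_1|\le C\sigma_0^2$. By (A.13) and (A.15), the left side of (2.2) is at most

$$C(\beta\log n+\kappa^2\beta+\sigma_0^2)\le C\delta_n.$$

For general $F\in\mathcal F_\alpha$, convolve with a smooth symmetric density of radius $h=\delta_n^{1/2}$. This changes $F$ by at most $Ch^\alpha$. The result vanishes for $|t|\ge1$, and its derivatives of order at most two are bounded by $Ch^{\alpha-2}$. The total error is at most $C(h^\alpha+h^{\alpha-2}\delta_n)\le C\delta_n^{\alpha/2}$. □

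**Proof of Theorem 2.2.** Again assume that $C_0\beta\le1$ and $\delta_n\le1$. For $0\le\theta\le1$, let $u_\theta$ be the smoothed sample criterion with $X_s$ replaced by $\theta X_s+(1-\theta)EX_s$. This replacement changes neither $q$, nor $\Gamma$, nor the bounds on $X_s$. So Lemma A.4 applies to every $u_\theta$.

By (A.14), the convex function $V(\theta)=E\int\psi_{u_\theta}\phi_{\sigma_0}$ stays within $C\beta$ of a constant. Therefore

$$\int_0^1\theta(1-\theta)V''(\theta)\,d\theta=V(0)+V(1)-2\int_0^1V(\theta)\,d\theta\le C\beta.$$

The formulas (A.5), with $u_1-u_0$ in place of $X$, give $|\dot\tau|^2\le\ddot\psi\,\Delta\psi$ and $|\dot\tau|\le2n\varepsilon\,\Delta\psi$. By (A.12),

$$E\int|\dot\tau|\,\phi_{\sigma_0}\le C\min\{V''(\theta)^{1/2},\,n\varepsilon\}.$$

On $[1/n,1-1/n]$, use the first bound and the Cauchy–Schwarz inequality with weight $\theta(1-\theta)$. Elsewhere use the second bound. This gives

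$$E\int|\tau_{u_1}-\tau_{u_0}|\,\phi_{\sigma_0}\le C(\beta\log n)^{1/2}+C\varepsilon.$$

Let $\eta\to0$, so that $u_1$ becomes $n^{1/2}Q_n$ and $u_0$ becomes $n^{1/2}(Q(t)+S_n\cdot t)$. Apply (A.15) to both. It follows that the largest distance between a minimizer of $u_1$ and a minimizer of $u_0$ over $\mathbb B$ is dominated by a variable with mean at most $C\delta_n^{1/2}$. By (L), the variable in (2.3) is at most twice this distance. □

**Proof of Theorem 2.3.** Let $h=n^{-1/4}$, and let $p_j=((-1)^jh^2,\,jh)$ for $j\in\mathbb Z$. Put

$$\psi(x)=\max_j\{x\cdot p_j-h^2(j^2/2-(-1)^j)\},\qquad q_0(a)=\max_{|x|_\infty\le3\sqrt n}\{x\cdot a-\psi(x)\}.$$

Let each observation consist of three independent symmetric signs, and define

$$f(a,z)=h^2q_0(a)-z_1a_1-z_2a_2+\big(z_3a_1+h^2(a_2-3)\big)_+ .$$

This kernel is convex and 8-Lipschitz. The point $p_0$ minimizes $q_0$, and the last term vanishes near $p_0$. We may therefore take $a_*=p_0$, $g=-(z_1,z_2)$, $\Gamma=I$ and $\rho=20$.

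Let $(U_1,U_2,U_3)$ be $n^{-1/2}$ times the sum of the observations. The criterion $Q_n$ is coercive. By the first-order condition, each minimizer lies in $\partial\psi(x)$ for some $x$ with $|x|_\infty\le2\sqrt n$, and so has $|a_1|\le h^2$.

Near a point with $|a_1|\le h^2$ and $a_2>5$, the last term of $f$ is affine. Such a point therefore minimizes $Q_n$ if and only if it lies in $\partial\psi(x)$ for

$$x=(U_1-U_3,\ U_2-1).$$

When $|G|_\infty\le\sqrt n$, the same holds for $a(n^{-1/2}G)$ with $x=(G_1,G_2-1)$.

Apart from ties, $\partial\psi(x)=\{p_J\}$, where $J$ maximizes $(x_1+1)(-1)^j-(j-x_2/h)^2/2$. Thus $|Jh-x_2|\le h$. Let $V$ be the distance from $x_2/h$ to the even integers. Then $J$ is even exactly when $V<2x_1+5/2$.

For real $\omega$ and a non-zero integer $l$,

$$E\exp\{i(\omega+\pi l/h)U_2\}=\cos^n\big((\omega+\pi l/h)n^{-1/2}\big)\to0.$$

The same limit holds for $G_2$. Hence in both models $x_1$, $x_2$ and $V$ are asymptotically independent, $V$ is asymptotically uniform on $[0,1]$, and ties have vanishing probability.

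The limit law of $x_1$ is $N(0,2)$ in the first model and $N(0,1)$ in the second. Since $5/2-V>0$, the two limits of $P[J\text{ even}]$ differ.

Let $\chi\ge0$ be smooth, supported in $[-1,1]\times[6,7]$ and positive at $(0,6.5)$. Define $F$ by

$$F((a-a_*)/\rho)=c_0h^\alpha\cos(\pi a_2/h)\chi(a).$$

For small fixed $c_0$, this function belongs to $\mathcal F_\alpha$. Its value at $a=p_J$ is $c_0h^\alpha(-1)^J\chi(p_J)$. So the left side of (2.2), divided by $h^\alpha$, has a positive limit. □

**Proof of Theorem 2.4.** We apply Theorem 2.1 given the data, with population criterion $Q_n$ and minimizer $a_n$.

In (a) and (b) with bounded weights, take $Y_i=w_i$, $f_s=w_sf(\cdot,Z_s)$ and $g_s=w_s\hat g_s$. Up to an additive constant, $E[S_n|w_i]$ equals $mn^{-1}w_i\hat g_i$ in (a) and $n^{-1}w_i\hat g_i$ in (b). In both cases $\Gamma=v^2\hat\Gamma$.

If $w_1$ has an exponential moment, condition on $\max_iw_i\le K\log n$. For large $K$ this event has probability $1-O(n^{-2})$. The conditioned weights are i.i.d., and we divide them by their mean. This changes $v$ by $O(n^{-1})$, and hence changes the law of the Gaussian tilt by $O(n^{-1})$ in total variation. The Lipschitz constant is now $O(L\log^mn)$.

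In (c) and (d), let $Y_1,\dots,Y_k$ be independent and uniform on $\{1,\dots,n\}$, with counts $w_i$. We use Theorem 2.1 with sample size $k$.

In (c), $Q_{nB}$ is proportional to the U-statistic with kernel

$$c_n^{-1}f(a,Z_{Y_1},\dots,Z_{Y_m})\,1_{\{Y_1,\dots,Y_m\text{ distinct}\}},$$

where $c_n\ge m!/m^m$ is the probability that the $m$ indices are distinct. The mean of this kernel is $Q_n$, and $\Gamma=\hat\Gamma$.

In (d), $Q_{nB}$ is proportional to the average of the $k$ i.i.d. functions $N_1^{-1}\sum_{s\ni Y_l}f(a,Z_s)$. Their mean is $Q_n$, and $\Gamma=\hat\Gamma/m^2$.

In both cases, $k^{-1/2}G$ has the law of $vn^{-1/2}\hat G$. □

**Proof of Theorem 2.5.** Constants may now depend on the problem and on the scheme, and the exponent $c$ may change from line to line.

We use Finner's (1992) inequality. If each $\xi_s\ge0$ is a function of the independent variables indexed by $s$, then $E\prod_s\xi_s\le\prod_s(E\xi_s^{N_1})^{1/N_1}$. With Chernoff's argument it gives, for $0\le\xi_s\le K$ and $\bar\xi=\sum_sE\xi_s$,

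$$P\Big[\Big|\sum_s\xi_s-\bar\xi\Big|>\bar\xi/2\Big]\le2\exp\{-\bar\xi/(12KN_1)\}. \tag{A.16}$$

We apply this to second differences $U(t+\xi)+U(t-\xi)-2U(t)$ of convex functions $U$. These lie between $0$ and $2|\xi|\operatorname{Lip}(U)$. We call $|\xi|$ the step.

*The data.* Almost surely $a_n\to a_*$, and $\max_sL(Z_s)\le(\log n)^{2/\nu}$ for large $n$.

Since $Q$ is differentiable at $a_*$, so is $f(\cdot,Z_s)$ almost surely. The oscillation of its subgradients over a shrinking ball therefore tends to zero in $L^2$. By the strong law for U-statistics, $N^{-1}\sum_s|\hat g_s-g(Z_s)|^2\to0$ and $\hat\Gamma\to m^2\Sigma$ almost surely.

Put $\rho=n^{-1/2}\log n$ and $\ell=n^{-1/2}(\log n)^{c_1}$, with $c_1$ large. Apply (A.16) to the second differences of $Q_n$ with step $\rho\ell$. Terms with $L(Z_s)>(\log n)^{2/\nu}$ are discarded, which changes the means by less than any power of $n^{-1}$. The exponent in (A.16) is at least of order $\log^2n$. A net of polynomial size and the Borel–Cantelli lemma show that, almost surely for large $n$, all these second differences near $a_*$ are of exact order $(\rho\ell)^2$.

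Fix such data. Truncate the weights as in the proof of Theorem 2.4, and normalize the conditional problem as at the start of the appendix. Then $\kappa\le\log^cn$, $\Gamma\preceq CI$ and $\ell\ge\varepsilon\log n$. The second differences of $q$ with step $\ell$ are of exact order $\ell^2\log n$ on $3\mathbb B$. Summing them along rays from the minimizer $0$ gives $b_0\le C\log n$. Take $\sigma_0=\beta\log n$ and $\eta$ sufficiently small.

*Stability.* Fix $p$. By (A.16) and a net, with probability at least $1-1/n$, all second differences of $u_A$ with step $\ell$ in $\mathbb B$ exceed $C^{-1}\ell^2\log n$. Adding the increments of slope along a segment then gives

$$|\tau_{u_A}(x)-\tau_{u_A}(x')|\le2\ell+C|x-x'|/\log n\qquad\text{for all }x,x'. \tag{A.17}$$

The same argument applies to arbitrary minimizers of the unsmoothed criteria.

*Boundary probabilities.* Let $T_p=\tau_{u_A}(\sigma G)$, with $G\sim N(0,\Gamma)$ independent of $u_A$. By (A.17), $P[|T_1|>1/2]\le1/n$.

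On a ball of radius $\ell/2$ centered in $\frac12\mathbb B$, the upper bound on second differences confines $\nabla\bar u$ to a ball of radius $C\ell\log n$. So $T_1$ falls in the former ball with probability at most $C(\ell\log n)^d$. For convex $D$ and $r\ge\ell$, the points of $\frac12\mathbb B$ within $r$ of $\partial D$ can be covered by $Cr\ell^{-d}$ such balls. Hence

$$P[\operatorname{dist}(T_1,\partial D)\le r]\le Cr\log^dn. \tag{A.18}$$

*The recursion.* Let $\zeta=\sup_{p,D}|P[T_p\in D]-P[T_1\in D]|$, and take $F_0=1_D$. Let $G'$ be an independent copy of $G$. Since $\int\nabla^3\phi_\sigma=0$, (A.1) gives

$$EI_0'''(u_A)\le C\sigma^{-3}P[F_0(\tau_{u_A}(2\sigma G'))\ne F_0(T_p)].$$

By (A.17), outside an event of probability $C/n$, the event on the right forces $\operatorname{dist}(T_p,\partial D)\le2\ell+\sigma$. The set of such points is the difference of two nested convex sets. So (A.18) gives

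$$EI_0'''(u_A)\le C\sigma^{-3}\{(\ell+\sigma)\log^dn+\zeta\}.$$

Integrating (A.9) with $j=0$, we obtain

$$\zeta\le Cn^{-1/2}\log^cn+C\beta\sigma_0^{-1}\zeta .$$

Since $\beta/\sigma_0\to0$, it follows that $\zeta=O(n^{-1/2}\log^cn)$.

*Removal of the smoothing.* For small $\eta$, (A.17) shows that, with probability $1-O(1/n)$, every minimizer of the bootstrap criterion over $\mathbb B$ is within $3\ell+\sigma_0$ of $T_0$. With the same probability, $T_1$ is within $\ell$ of its unsmoothed version. Replacing $(1+\sigma_0^2)^{1/2}G$ by $G$ costs $O(\sigma_0^2)$ in total variation.

Together with (A.18) and the bound on $\zeta$, this proves (2.5) for minimizers over $\mathbb B$. These are all interior points with probability $1-O(n^{-1/2}\log^cn)$, and by (L) they are then the global minimizers. □
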